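# On the Limits of the Restricted Parameter Space in Markovian Traffic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markovian traffic assignment loads a network without enumerating routes, at the price of sending some users around cycles. Arıkan and Ahipaşaoğlu (2017) proposed to control these flows by restricting the parameters so that the expected instantaneous cost at every node is nonnegative. In this paper, we determine what this restriction can guarantee. We consider two-way networks with $n$ nodes, degrees at most four, symmetric costs in a fixed and sufficiently wide range, and the same error distribution at every node. For iid errors with a continuous distribution, zero mean and unbounded support, the worst-case expected number of links in a trip is $\Theta(n^2)$ for the Gumbel distribution and $2^{\Theta(n)}$ for every other distribution. For the Marginal Distribution Model with a common zero-mean marginal, under mild conditions on its density, it is $O(n^3)$ if the marginal is exponential above its median and $2^{\Theta(n)}$ otherwise. In each exponential case, one family of planar networks also forces exponentially many fixed-point iterations and successive averaging steps. On these networks, the assignment ceases to exist when the restriction is relaxed by an exponentially small amount.

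**Keywords:** Markovian traffic equilibrium, cyclic flows, lower bounds, characterization of the logit model

## 1 Introduction

In a Markovian assignment, a user builds her route one link at a time. At each node she compares the perceived costs of the outgoing links, each increased by the expected cost of completing the trip. No route set has to be generated, but routes with cycles receive positive probability. Three questions therefore arise for any such model.

1. Does the system of equations for the expected costs have a solution?
2. How much flow is assigned to cycles?
3. How many iterations are needed to compute the solution?

Arıkan and Ahipaşaoğlu (2017) offer a single remedy for general error distributions. Their *restricted parameter space* consists of the settings in which the expected minimum perceived cost of the links leaving each node is nonnegative. They argue that this condition yields realistic flows and fast convergence, and they support the argument with experiments.

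Related conditions appear throughout the literature. Bell (1995) and Akamatsu (1996) observed that logit flows on cycles can be large or infinite. Baillon and Cominetti (2008) established existence for general errors under the strict form of the condition. Cominetti and Guzmán (2014) weakened it by introducing node potentials. Mai and Frejinger (2022) analyzed the convergence of value iteration for the recursive and nested recursive logit models. Oyama et al. (2022) reported that a model with node-dependent scales can alleviate cyclic flows. Recently, Yao and Zhang (2026) used the strict condition to prove well-posedness and global convergence for perturbed utility models. To our knowledge, these works do not determine how the flows or the iteration counts can grow with the size of the network.

We study this question in a favorable setting, where every street is two-way and costs the same in both directions. To see the difficulty, consider a main street with nodes $0,1,\dots,2m+1$, whose successive segments cost $2,1,2,1,\dots,2$. Every odd node is also a corner of its own triangular block with unit costs. Users travel from node 1 to the adjacent node 0. We use the logit model and give each node the smallest dispersion parameter that the restriction allows. Table 1 reports the resulting flows, which are derived in Section 4.1.

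**Table 1:** Flow on link $(2m,2m+1)$ per unit of demand.

| Number of nodes | 20 | 40 | 60 | 100 |
|---|---|---|---|---|
| Flow | 17.4 | 615 | $2.18\times10^4$ | $2.74\times10^7$ |

One might blame the unequal dispersion parameters. However, exponential growth also occurs when all nodes use the same error distribution, unless that distribution is exceptional. Our results concern two-way networks of degree at most four, with symmetric costs in a fixed and sufficiently wide range.

(a) We show that the worst-case expected number of links in a trip, over the restricted parameter space, is exponential if the choice model contains a local configuration that we call a *ratchet*. If there is no ratchet and the choice probabilities are Lipschitz, it is $O(n^3)$.

(b) Among iid errors with a continuous distribution, zero mean and unbounded support, only the Gumbel distribution has no ratchet. Its worst case is $\Theta(n^2)$.

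(c) Among the Markovian Marginal Distribution Models (M-MDM) specified in Section 2.1, there is no ratchet exactly when the marginal is exponential above its median. Thus Laplace marginals give a non-logit model with a polynomial guarantee.

(d) For every model with a ratchet, we prove exponential lower bounds for the fixed-point algorithm and the Method of Successive Averages (MSA). We also quantify the effects of relaxing and tightening the restriction.

Result (b) is related to the characterizations of the Gumbel distribution by McFadden (1974) and Yellott (1977). Those require the odds between two alternatives to be independent of the other alternatives. We require this only among choice sets with the same expected minimum cost. The mechanism of our lower bound, in which alternating local rules create a drift, resembles Parrondo's games (Harmer and Abbott, 1999).

Section 2 presents the models, and Section 3 characterizes those with ratchets. Section 4 bounds the flows, and Section 5 treats convergence. Section 6 varies the parameter space, Section 7 adds congestion, and Section 8 concludes.

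## 2 Stochastic Network Loading

### 2.1 Link Choice Models

A *menu* is a vector $t$ of one to four real costs. A *choice model* assigns to each menu its expected minimum perceived cost $\varphi(t)$. We assume throughout that $\varphi$ is symmetric in its arguments, that $\varphi(t)=t$ for a single entry, and that the following hold.

**P1** For each menu size, $\varphi$ is concave and continuously differentiable. Its gradient $p(t)$, the vector of choice probabilities, is strictly positive and sums to one.

**P2** $\varphi(t,y)\to\varphi(t)$ as $y\to\infty$.

A third property is assumed only where stated.

**P3** The map $p$ is Lipschitz.

By P1, $\varphi$ is strictly increasing and $\varphi(t+c\mathbf 1)=\varphi(t)+c$. Together with P2, this gives $\varphi(t,y)<\varphi(t)$. Hence $\varphi(t)<\min_j t_j$ for menus with at least two entries.

We call a menu with two to four entries *balanced* if $\varphi(t)=0$. Its entries are then positive. If $\varphi(t)>0$ and $t$ has at most three entries, a unique $y$ makes $(t,y)$ balanced. This *completion* is continuously differentiable in $t$ by the implicit function theorem. Similarly, for every $c>0$ there is a unique $u$ such that $(c,u,u)$ is balanced. We write $a=-\varphi(0,0)$, so that $(a,a)$ is balanced.

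We apply our results to two families.

*The iid model.* Here $\varphi(t)=\mathbb E\min_j\{t_j-\tilde\epsilon_j\}$. The errors are independent and have a common continuous cdf $F$ with zero mean and unbounded support. The Gumbel distribution gives the logit model $\varphi(t)=-\theta^{-1}\ln\sum_j e^{-\theta t_j}$.

*The M-MDM* (Natarajan et al., 2009; Ahipaşaoğlu et al., 2019). The common marginal $F$ has zero mean and a bounded density. The density is positive on an interval $(\ell,\infty)$, where $\ell\ge-\infty$, and zero elsewhere. With $S=1-F$ and $\Psi(z)=\int_z^\infty S$,
$$\varphi(t)=-\inf_\lambda\Big\{\lambda+\sum_j\Psi(\lambda+t_j)\Big\}.\tag{1}$$
For two or more entries, the infimum is attained at the unique *multiplier* $\lambda$ with $\sum_jS(\lambda+t_j)=1$, and $p_j=S(\lambda+t_j)$.

Appendix A.1 verifies P1 and P2 for both families, and P3 for the M-MDM.

### 2.2 Markovian Loading on Two-Way Networks

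A *two-way network* is a connected simple graph of maximum degree at most four, in which each edge represents two opposite links. As in Arıkan and Ahipaşaoğlu (2017), users may take any outgoing link, so U-turns are allowed. Fix a destination $d$ and positive link costs $t_{ij}$. Let $t_i=(t_{ij})_j$ be the menu at node $i$.

All node vectors are indexed by $i\ne d$ and extended by zero at $d$. Define
$$(T_tv)_i=\varphi\big((t_{ij}+v_j)_j\big).$$
The expected costs solve
$$w=T_tw.\tag{2}$$
The link choice probabilities $p_i=(p_{ij})_j$ are those of the menu $(t_{ij}+w_j)_j$. Let $Q$ be their restriction to the nodes other than $d$. Since all probabilities are positive, $(I-Q)^{-1}=\sum_kQ^k$ exists and is nonnegative.

A unit demand at origin $o$ produces the flows $f^o_{ij}=(I-Q)^{-1}_{oi}\,p_{ij}$. The expected number of links in the trip is $L_o=\sum_{ij}f^o_{ij}$, and we put $L=\max_oL_o$.

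The restricted parameter space is defined by
$$\varphi(t_i)\ge0,\qquad\forall i\ne d.\tag{3}$$
The algorithm of Arıkan and Ahipaşaoğlu starts from the shortest path distances $w^{(0)}=s$ and iterates $w^{(k+1)}=T_tw^{(k)}$.

The next lemma collects standard consequences of concavity (compare Cominetti and Guzmán, 2014). We include the proof because (3) is not strict.

**Lemma 1.** *(i) Let $w$ solve (2), with flows $f^o$. If $v\le T_{t'}v$ for some cost vector $t'$, then*
$$v_o\le w_o+\sum_{ij}f^o_{ij}(t'_{ij}-t_{ij}),\qquad\forall o\ne d.$$
*(ii) Under (3), system (2) has a unique solution, and $0\le w\le s$. The iterates decrease to $w$ and satisfy*
$$\|w^{(k)}-w\|_\infty\le\|s\|_\infty\,2^{-\lfloor k/\lceil2L\rceil\rfloor}.$$

**Proof.** Concavity gives
$$T_{t'}v\le w+Q(v-w)+b,\qquad b_i=\sum_jp_{ij}(t'_{ij}-t_{ij}).\tag{4}$$
Under the hypothesis of (i), we obtain $(I-Q)(v-w)\le b$. Multiplying by $(I-Q)^{-1}$ proves (i), and the case $t'=t$ gives uniqueness.

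The map $T_t$ is monotone, with $T_t0\ge0$ and $T_ts\le s$. The iterates therefore decrease to a solution in $[0,s]$. By (4), $w^{(k)}-w\le Q^ks$. Finally, $(Q^k\mathbf1)_o$ is the probability that the trip has more than $k$ links. By Markov's inequality, it is at most $1/2$ for $k=\lceil2L\rceil$. ∎

## 3 Existence of Ratchets

A *ratchet* is a pair of balanced menus $(x,y,B)$ and $(x,y,B')$ in which the odds $p_2/p_1$ differ. Here $B$ and $B'$ have one or two entries each.

We first show that a model without a ratchet is implicitly additive, in the sense of Hanoch (1975).

**Lemma 2.** *If the model has no ratchet, there is a continuously differentiable bijection $G:(0,\infty)\to(0,1)$, with $g=-G'>0$, such that*
$$\sum_jG\big(t_j-\varphi(t)\big)=1\tag{5}$$
*for all menus with two to four entries. For these menus, $p_j(t)$ is proportional to $g(t_j-\varphi(t))$, and a positive menu is balanced if and only if $\sum_jG(t_j)=1$. Under P3, $g$ is locally Lipschitz.*

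**Proof.** For $\varphi(x,y)>0$, let $R(x,y)$ be the common value of $p_1/p_2$ in the balanced menus that start with $(x,y)$. Using the three-entry completion, we see that $R$ is positive and continuous, and locally Lipschitz under P3. If $\varphi(x,y,z)>0$, completing this menu to four entries gives
$$R(x,y)=R(x,z)/R(y,z).\tag{6}$$

Fix $x>0$. For all sufficiently large $z$ and $z'$, both $\varphi(x,z,z')$ and $\varphi(1,z,z')$ are positive. Completing these menus gives
$$\frac{R(x,z)}{R(x,z')}=R(z',z)=\frac{R(1,z)}{R(1,z')}.$$
Thus $g(x):=R(x,z)/R(1,z)$ does not depend on $z$ once $z$ is large. One value of $z$ serves for a neighborhood of $x$, so $g$ inherits the regularity of $R$. Taking $z$ large in (6) yields $R(x,y)=g(x)/g(y)$. Therefore $p_j$ is proportional to $g(t_j)$ on balanced menus with three or four entries.

Let $\Gamma$ be an antiderivative of $g$. For $k=3,4$, the function $\sum_{j\le k}\Gamma(t_j-\varphi(t))$ on $\mathbb R^k$ has partial derivatives
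$$g\big(t_j-\varphi(t)\big)-p_j(t)\sum_lg\big(t_l-\varphi(t)\big)=0,$$
so it is constant. Let $t_k\to\infty$. By P2, the first $k-1$ terms have finite limits, and hence $\Gamma(\infty)$ is finite.

Put $G=\Gamma(\infty)-\Gamma$. The same limits show that the left side of (5) equals one and the same positive constant for $k=4,3,2$. We rescale $g$ to make this constant one. Letting $t_2\to\infty$ for $k=2$ gives $G(0+)=1$. The remaining statements follow by differentiating (5) and from the strict monotonicity of $G$. ∎

**Proposition 1.** *An iid model has no ratchet if and only if $F$ is Gumbel.*

**Proof.** In the logit model the odds are $e^{\theta(x-y)}$, so there is no ratchet.

Conversely, suppose that there is no ratchet, and take $G$ from Lemma 2. Then $G(a)=1/2$. For any $b>a$, choose $c$ with $G(b)+G(c)=1/2$. The menus $(a,a)$, $(a,b,c)$ and $(b,c,b,c)$ are all balanced. By independence,
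$$\varphi(t)=\int_{\mathbb R}\Big(\prod_jF(z+t_j)-\mathbf 1_{\{z\ge0\}}\Big)dz.$$
Expanding a square, as in the identity between the Cramér and energy distances (Székely and Rizzo, 2013), we obtain
$$\int_{\mathbb R}\big[F(z+a)-F(z+b)F(z+c)\big]^2dz=\varphi(a,a)-2\varphi(a,b,c)+\varphi(b,c,b,c)=0.$$
Since $F$ is continuous,
$$F(z+a)=F(z+b)F(z+c),\qquad\forall z.\tag{7}$$

First take $b=c=a+h$, where $G(a+h)=1/4$. Then $h>0$ and $F(z)=F(z+h)^2$. Since $F$ takes some value in $(0,1)$, this identity and monotonicity give $0<F<1$ everywhere. It also shows that
$$-\ln F(z)=e^{-\theta z}K(z),\qquad\theta=(\ln2)/h,$$
where $K$ is positive, continuous and $h$-periodic. For general $b$, equation (7) becomes
$$K(z)=e^{-\theta(b-a)}K(z+b-a)+e^{-\theta(c-a)}K(z+c-a).$$
Integrating over a period shows that the two coefficients sum to one. Hence, if $z^*$ maximizes $K$, so does $z^*+b-a$. Since $b>a$ is arbitrary, $K$ is constant, and $F$ is Gumbel. ∎

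The M-MDM with exponential marginals reproduces the logit probabilities (Mishra et al., 2014). The next result shows that the class without ratchets is strictly larger.

**Proposition 2.** *An M-MDM has no ratchet if and only if its marginal is exponential above its median $z_0$, that is, $S(z)=\tfrac12e^{-(z-z_0)/\beta}$ for some $\beta>0$ and all $z\ge z_0$.*

Appendix A.2 contains the proof.

## 4 Bounds on the Cyclic Flows

Fix $0<t_{\min}\le t_{\max}$. An instance is *admissible* if it is a two-way network with costs $t_{ij}=t_{ji}\in[t_{\min},t_{\max}]$ that satisfy (3). The letters $C$ and $c$ denote positive constants that may change from line to line. They depend on the model and the cost range, but not on the network size.

**Proposition 3.** *Consider an admissible instance with $n$ nodes.*

*(i) For every choice model, $L\le2^{O(n)}$.*

*(ii) For the logit model, $L\le e^{\theta t_{\max}}\,n(n-1)/2$.*

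*(iii) For every model that satisfies P3 and has no ratchet, $L=O(n^3)$.*

**Proof.** Define the reduced costs $r_{ij}=t_{ij}+w_j-w_i$. Then $\varphi(r_i)=0$ and $p_i=p(r_i)$.

(i) Since $\varphi(r_i)=0$, we have $r_{ij}\ge0$. Moreover, $r_{ij}+r_{ji}=2t_{ij}$ for $j\ne d$, and $r_{id}\le t_{id}$ because $w_i\ge0$. All reduced costs thus lie in $[0,2t_{\max}]$, and compactness gives $p_{ij}\ge c$. From any node, the destination is reached within $n$ steps with probability at least $c^n$. Hence $L\le nc^{-n}$.

(ii) Let $M_{ij}=e^{-\theta t_{ij}}$ for adjacent nodes $i,j\ne d$, and zero otherwise. Since $p_{ij}=e^{-\theta r_{ij}}$, the matrices $Q$ and $M$ are similar through a diagonal matrix. Therefore $(I-Q)^{-1}$ and $(I-M)^{-1}$ have the same diagonal. Condition (3) reads $\sum_je^{-\theta t_{ij}}\le1$, so every vector $v$ satisfies
$$v^\top(I-M)v\ge\sum_{\{i,j\}}e^{-\theta t_{ij}}(v_i-v_j)^2,$$
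where the sum runs over all edges.

Let $v$ be column $j$ of $(I-M)^{-1}$, so that the left side equals $v_j$. Let $\ell_j$ be the smallest number of links on a path from $j$ to $d$. The Cauchy–Schwarz inequality along this path gives $v_j\ge e^{-\theta t_{\max}}v_j^2/\ell_j$, and hence $v_j\le\ell_je^{\theta t_{\max}}$. The expected number of visits to $j$ from any origin is at most $(I-Q)^{-1}_{jj}=v_j$. Finally, $\sum_j\ell_j\le n(n-1)/2$.

(iii) We compare the users' chain with the reversible random walk
$$\bar p_{ij}=g(t_{ij})\Big/\sum_lg(t_{il}).$$
First, $\|p(t_i)-\bar p_i\|\le C\varphi(t_i)$. This is trivial if $i$ has one neighbor or if $\varphi(t_i)>t_{\min}/2$. Otherwise it follows from Lemma 2, because $g$ is positive and Lipschitz on $[t_{\min}/2,t_{\max}]$.

A concave function with a $\Lambda$-Lipschitz gradient satisfies
$$\varphi(t)\le\varphi(r)+p(r)\cdot(t-r)-\frac{\|p(t)-p(r)\|^2}{2\Lambda}$$
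(Nesterov, 2004, Theorem 2.1.5). Put $e=(I-Q)w$, so that $e_i=p_i\cdot(t_i-r_i)$. Then
$$e_i\ge\varphi(t_i)+\|p(t_i)-p_i\|^2/(2\Lambda).$$
Since $0\le\varphi(t_i)\le t_{\max}$, we conclude that $\|p_i-\bar p_i\|^2\le Ce_i$. With $\pi_i=(I-Q)^{-1}_{oi}$, we also have
$$\sum_i\pi_i=L_o,\qquad\sum_i\pi_ie_i=w_o\le nt_{\max}.$$

Let $H_i$ be the expected time for the reversible walk to reach $d$ from $i$. The commute time between two nodes equals twice the total edge conductance times their effective resistance (Levin and Peres, 2017, Chapter 10). The conductances $g(t_{ij})$ are bounded above and away from zero, and there are at most $2n$ edges. Thus $|H_i-H_j|\le Cn$ for adjacent nodes, and $H_o\le Cn^2$. Using $H_i=1+\sum_j\bar p_{ij}H_j$, we obtain
$$\begin{aligned}H_o=\sum_i\pi_i\big((I-Q)H\big)_i&=\sum_i\pi_i\Big[1+\sum_j(\bar p_{ij}-p_{ij})(H_j-H_i)\Big]\\&\ge L_o-Cn\sum_i\pi_i\sqrt{e_i}\ \ge\ L_o-Cn^{3/2}\sqrt{L_o}.\end{aligned}$$
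Therefore $L_o=O(n^3)$. ∎

We now turn a ratchet into a network. Let $\rho_1=p_2/p_1$ in $(x,y,B)$, and let $\rho_2=p_1/p_2$ in $(x,y,B')$. After exchanging $B$ and $B'$ if necessary,
$$\mu:=\rho_1\rho_2>1.$$
We extend the sequence $\rho_i$ with period two.

A *turning loop of cost $b$* is a new triangle, one corner of which is joined to the network by an edge of cost $b$. The two sides at that corner cost $u$ and the third side costs $u'$, where $(b,u,u)$ and $(u,u')$ are balanced.

The network $\mathcal N_m$ has a main street $0,1,\dots,2m$ with destination $d=0$. Edge $\{i-1,i\}$ costs $x$ for odd $i$ and $y$ for even $i$. Each odd node receives a turning loop of cost $b$ for each entry $b$ of $B$. Each positive even node receives one for each entry of $B'$. Node $2m$ receives a further loop of cost $x$, whose attached corner we label $2m+1$.

This network is planar and has degrees at most four. It has at most $14m+4$ nodes, and its costs come from a finite set that does not depend on $m$. Every node other than $d$ has a balanced menu.

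**Proposition 4.** *In $\mathcal N_m$, condition (3) holds and $w=0$. Moreover, $f^1_{2m,2m+1}=\mu^m$, and $L_o=\Theta(\mu^m)$ uniformly over all origins $o$.*

**Proof.** All menus are balanced, so $w=0$ solves (2). At main street node $i$, the odds of moving forward rather than backward are $\rho_i$. Each main street edge is a bridge. Hence, for $1\le i\le2m$,
$$f^o_{1,0}=1,\qquad f^o_{i,i+1}=\rho_if^o_{i,i-1},\qquad f^o_{i+1,i}=f^o_{i,i+1}+\chi_i,\tag{8}$$
where $\chi_i=1$ if edge $\{i,i+1\}$ separates $o$ from $d$, and $\chi_i=0$ otherwise.

For $o=1$, this gives $f^1_{i,i+1}=\rho_1\cdots\rho_i$. For any origin, summing a geometric series gives $f^o_{i,i-1}=\Theta(\mu^{i/2})$. The expected number of visits to $i$ is $f^o_{i,i-1}/p_{i,i-1}$, and each stay in a turning loop has bounded expected length. Summing over $i$ proves the claim. ∎

We can now state the main result. Let $L^*(n)$ be the supremum of $L$ over admissible instances with at most $n$ nodes.

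**Theorem 1.** *For every choice model satisfying P1 and P2, there is a finite set of positive costs such that the following hold whenever $[t_{\min},t_{\max}]$ contains this set.*

*(i) If the model has a ratchet, then $L^*(n)=2^{\Theta(n)}$. If it has none and satisfies P3, then $L^*(n)=\Omega(n^2)$ and $L^*(n)=O(n^3)$.*

*(ii) For an iid model of Section 2.1, $L^*(n)=\Theta(n^2)$ if $F$ is Gumbel, and $L^*(n)=2^{\Theta(n)}$ otherwise.*

*(iii) For an M-MDM of Section 2.1, $L^*(n)=O(n^3)$ if the marginal is exponential above its median, and $L^*(n)=2^{\Theta(n)}$ otherwise.*

*All lower bounds hold on planar networks.*

**Proof.** For the quadratic lower bound, build $\mathcal N_m$ with $x=y=a$ and with $B$ and $B'$ empty. This is possible in every model and gives $\rho_i=1$. For $o=2m$, equations (8) yield $f^o_{i,i-1}=i$ for $i\le2m$, so $L\ge m(2m+1)$. All other statements follow from Propositions 1–4. ∎

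Thus iid probit has an exponential worst case, as does the M-MDM with normal or logistic marginals. The Laplace distribution has an exponential worst case in the iid model and a polynomial one in the M-MDM.

### 4.1 Numerical Examples

Consider first the network of Table 1, which has $4m+4$ nodes. The smallest permitted dispersion parameter at node $i$ solves $\sum_je^{-\theta_it_{ij}}=1$, so $w=0$. Write $z=e^{-\theta_i}$. At an odd node $i<2m+1$, we have $z^2+3z=1$, and the forward odds are $1/z$. At an even node, we have $z+z^2=1$, and the forward odds are $z$. Equations (8) give the flow $\mu^m$ with
$$\mu=\frac{3+\sqrt{13}}{1+\sqrt5}\approx2.041.$$

For an example with one error distribution, take iid centered exponential errors with unit rate. Let $t_1$ be the smallest cost, and let $E_1,E_2,E_3$ be the elementary symmetric polynomials in the numbers $z_j=e^{t_1-t_j}$, $j\ge2$. Direct integration gives
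$$\varphi(t)=t_1-E_1/2+E_2/6-E_3/12.$$
With $t_1=127/246$, the choices $z=(2/41,\,1)$ and $z=(2/41,\,11/20,\,11/20)$ are both balanced. Their odds $p_2/p_1$ are approximately $0.03306$ and $0.03085$, so $\mu\approx1.07$. The base of the exponential can therefore be close to one.

## 5 Convergence of the Solution Algorithm

Long trips do not by themselves imply slow convergence, because the iteration is nonlinear and (4) bounds its error only from above. We obtain a lower bound from a vector that is almost a subsolution of (2).

**Theorem 2.** *(i) On admissible instances, $\|w^{(k)}-w\|_\infty\le\xi<1$ after $O(n^2\log(n/\xi))$ iterations for the logit model. For any model with P3 and no ratchet, $O(n^3\log(n/\xi))$ iterations suffice.*

*(ii) If the model has a ratchet, there is $c>0$ such that, in $\mathcal N_m$,*
$$\|w^{(k)}-w\|_\infty\ge cm\qquad\text{for all }k\le c\,2^{cm}.$$

**Proof.** Part (i) follows from Lemma 1 and Proposition 3.

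For (ii), choose $\sigma_1>1/\rho_1$ and $\sigma_2>1/\rho_2$ with $\nu:=1/(\sigma_1\sigma_2)>1$, and extend $\sigma_i$ with period two. Let $\Phi_i(\alpha,\beta)$ be the value of $\varphi$ at main street node $i$ when its backward cost is decreased by $\alpha$ and its forward cost is increased by $\beta$. The function $\alpha\mapsto\Phi_i(\alpha,\sigma_i\alpha)$ vanishes at zero, where its derivative is $p_{i,i-1}(\sigma_i\rho_i-1)>0$. There are only two such functions. Hence some $\delta_0\in(0,\min\{x,y\}]$ satisfies
$$\Phi_i(\alpha,\beta)\ge0\qquad\text{whenever }0\le\alpha\le\delta_0,\ \beta\ge\sigma_i\alpha.\tag{9}$$

Put $\delta=\delta_0/\max\{1,\sigma_1\}$, and for $1\le j\le m$ define
$$\Delta_{2j-1}=\delta\,\nu^{-\max\{0,\,j-\lceil m/2\rceil\}},\qquad\Delta_{2j}=\sigma_1\Delta_{2j-1}.$$
Then $\Delta_i\le\delta_0$ and $\Delta_{i+1}\ge\sigma_i\Delta_i$. Set $v_i=\Delta_1+\dots+\Delta_i$ for $i\le 2m$, and give every loop node the value of the main street node to which its loop is attached. We have $v\le s$ and $v_{2m}\ge\delta m/2$.

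At loop nodes, $T_tv=v$. At main street nodes $i<2m$, inequality (9) gives
$$(T_tv)_i-v_i=\Phi_i(\Delta_i,\Delta_{i+1})\ge0.$$
At node $2m$, the difference is $\Phi_{2m}(\Delta_{2m},0)\ge-\eta$, where $\eta=\Delta_{2m}=\sigma_1\delta\nu^{-\lfloor m/2\rfloor}$.

For $b\ge0$, we have $T_t(v-b\mathbf1)\ge T_tv-b\mathbf1$. Induction therefore gives $w^{(k)}\ge v-k\eta\mathbf1$. Since $w=0$, the error at node $2m$ is at least $\delta m/4$ for all $k\le\nu^{\lfloor m/2\rfloor}/(4\sigma_1)$. ∎

The same induction covers in-place updates in any order, with $k$ counting the updates of node $2m$.

The theorem also affects the stopping rule of Arıkan and Ahipaşaoğlu, which ends the iteration when no coordinate decreases by more than $\xi$. Every earlier iteration lowers $\sum_iw^{(k)}_i$ by more than $\xi$, so the rule is triggered within $1+n^2t_{\max}/\xi$ iterations. For fixed $\xi$ and large $m$, the algorithm therefore stops on $\mathcal N_m$ with an error of order $n$.

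## 6 Changing the Parameter Space

The networks $\mathcal N_m$ lie on the boundary of the restricted space. We now multiply all their costs by $\kappa>0$. For the flows, this is equivalent to dividing the errors by $\kappa$, as in the Winnipeg experiment of Arıkan and Ahipaşaoğlu. Values $\kappa<1$ relax the restriction, and values $\kappa>1$ tighten it.

**Proposition 5.** *Suppose that the model has a ratchet, and give $\mathcal N_m$ the costs $\kappa t$.*

*(i) If $\kappa<1-(\rho_1y/x)\,\mu^{-m}$, then system (2) has no solution.*

*(ii) Fix $\alpha\in(0,1)$. For every $\kappa>1$ sufficiently close to one, there is $m=O\big(\log\frac1{\kappa-1}\big)$ such that $f^1_{2m,2m+1}\ge(\kappa-1)^{-\alpha}$.*

**Proof.** (i) Suppose that $w'$ is a solution for some $\kappa<1$. Delete node 0 and the loops at node 1, and make node 1 the destination. With costs $t$, the smaller network has solution zero. The argument for (8) shows that a unit demand at node 2 puts flow $\mu^m/\rho_1$ on link $(2m,2m+1)$, whose cost is $x$. With costs $\kappa t$, the vector $w'-w'_1\mathbf1$ is a solution. Lemma 1(i) gives
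$$w'_2-w'_1\le-(1-\kappa)\,x\mu^m/\rho_1.$$
The original equation at node 1 gives $w'_1\le\kappa y+w'_2$. Thus $(1-\kappa)x\mu^m/\rho_1\le y$, which proves (i).

(ii) Let $w$ be the solution for costs $\kappa t$. Lemma 1 and Proposition 4 give
$$0\le w_o\le C(\kappa-1)\mu^m,\qquad\forall o.$$
Choose $\nu\in(\mu^\alpha,\mu)$. By continuity, there is $\eta>0$ with the following property: if every reduced cost $\kappa t_{ij}+w_j-w_i$ is within $\eta$ of $t_{ij}$, then the forward odds at any two consecutive main street nodes have product at least $\nu$.

Assume that $(\kappa-1)t_{\max}\le\eta/2$, and take the largest $m$ with $C(\kappa-1)\mu^m\le\eta/2$. Applying (8) with the new odds gives
$$f^1_{2m,2m+1}\ge\nu^m\ge c\,(\kappa-1)^{-\ln\nu/\ln\mu}.$$
Since $\ln\nu/\ln\mu>\alpha$, the claim follows. ∎

The instances in (ii) satisfy (3) strictly. The strict condition of Baillon and Cominetti (2008) and Yao and Zhang (2026) therefore also permits exponential flows.

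The exponent in (ii) cannot exceed one. Indeed, if $t$ satisfies (3), then Lemma 1 at costs $\kappa t$, with $v=0$ and $t'=t$, gives $\sum_{ij}f^o_{ij}t_{ij}\le\kappa s_o/(\kappa-1)$. Here $s$ refers to the costs $t$, and $s_1=x$ in $\mathcal N_m$.

For the two families of Section 2.1, the instances in (i) have positive costs and zero-mean errors. They contradict the sufficiency part of Theorem 1 of Arıkan and Ahipaşaoğlu (2017), which asserts existence whenever there is no cycle of negative expected cost. For logit, this failure already follows from the known requirement that the matrix $(e^{-\theta t_{ij}})$ have spectral radius below one (see Akamatsu, 1996; Fosgerau et al., 2013). We have not used that theorem.

## 7 Markovian Traffic Equilibrium

Congestion can remove the large flows from the equilibrium, but an equilibrium algorithm may still encounter them. Give $\mathcal N_m$ a unit demand at node 1 and the Bureau of Public Roads costs
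$$\tau_{ij}(f)=t_{ij}(1+\alpha f_{ij}^\gamma),$$
with fixed $\alpha,\gamma>0$. Let $Y(f)$ be the loading at costs $\tau(f)$. It exists by Lemma 1, since $\tau(f)\ge t$. An equilibrium is a solution of $f=Y(f)$. The MSA with a free-flow start is
$$f^{(1)}=Y(0),\qquad f^{(k)}=\frac{k-1}{k}f^{(k-1)}+\frac1kY\big(f^{(k-1)}\big).$$

**Proposition 6.** *Suppose that the model has a ratchet. An equilibrium on $\mathcal N_m$ exists, and all equilibrium link flows are bounded by a constant independent of $m$. The MSA above needs $\Omega(\mu^m)$ iterations to come within distance one of an equilibrium in the maximum norm.*

**Proof.** Every loading has $Y_{1,0}=1$. For $f\ge0$ with $f_{1,0}=1$, Lemma 1 at costs $\tau(f)$, with $v=0$ and $t'=t$, gives
$$\alpha\sum_{ij}t_{ij}\,Y_{ij}(f)\,f_{ij}^\gamma\le w_1\le x(1+\alpha).$$
Choose $K>1$ with $\alpha t_{\min}K^{\gamma+1}>x(1+\alpha)$. Any such $f$ with $f\le Y(f)$ then has all entries below $K$. In particular, this holds for every equilibrium.

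The map $Y$ is continuous, because the solution of (2) is unique and locally bounded in the costs. By Brouwer's theorem, $f\mapsto\min\{Y(f),K\}$ has a fixed point in $\{0\le f\le K,\ f_{1,0}=1\}$. This point satisfies $f\le Y(f)$, so its entries are below $K$ and it is an equilibrium.

Finally, all loadings are nonnegative, so $f^{(k)}\ge f^{(1)}/k$. Proposition 4 gives $f^{(k)}_{2m,2m+1}\ge\mu^m/k$, which exceeds $K+1$ whenever $k<\mu^m/(K+1)$. ∎

## 8 Conclusion

On the two-way networks considered here, the guarantee provided by the restricted parameter space depends sharply on the error distribution. Among the iid models of Section 2.1, it gives polynomial flows and iteration counts only for logit. Among the M-MDMs of that section, it does so exactly when the marginal is exponential above its median. For all other models in the two families, both quantities can be exponential in the size of a planar network.

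These are worst-case results, and we make no claim about how often strong ratchets occur in real networks. We have not closed the gap between $n^2$ and $n^3$ for non-logit models without a ratchet. Our characterizations use nodes of degree four and our networks allow U-turns, so the corresponding questions for degree three and for networks with turn restrictions remain open.

## A Appendices

### A.1 Properties of the Two Families

In the iid model, $\varphi$ is an expectation of concave functions. Ties have probability zero, so $\varphi$ is differentiable and its gradient is the vector of choice probabilities. A differentiable concave function is continuously differentiable. Each probability is positive, since either one error can be arbitrarily large or all the others can be arbitrarily small. Monotone convergence gives P2.

In the M-MDM, the expression in braces in (1) is jointly convex in $(\lambda,t)$, so $\varphi$ is concave. For a single entry, that expression is $\mathbb E\max\{\lambda,\tilde\epsilon-t\}$, whose infimum is $-t$. For two or more entries, the minimizer is unique, and the envelope theorem gives $p_j=S(\lambda+t_j)>0$. Exchanging the infima over $\lambda$ and $y$ gives P2.

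For P3, let $\Lambda$ bound the density. Since $S$ is nonincreasing and $\Lambda$-Lipschitz, two menus of the same size satisfy
$$(p_j-p'_j)^2\le-\Lambda(p_j-p'_j)(\lambda+t_j-\lambda'-t'_j).$$
The multipliers cancel when we sum over $j$. Hence $\|p-p'\|\le\Lambda\|t-t'\|$.

### A.2 Proof of Proposition 2

**Proof.** *Sufficiency.* Let $(x,y,B)$ and $(x,y,B')$ be balanced. If the first two probabilities are at most $1/2$ in both menus, then both odds equal $e^{(x-y)/\beta}$.

Otherwise, suppose that one of them exceeds $1/2$ in the first menu, whose multiplier is $\lambda$. Then $\sum_{b\in B}S(\lambda+b)<1/2$. Choose $h$ such that
$$\sum_{b\in B'}S(\lambda+b+h)=\sum_{b\in B}S(\lambda+b).$$
All these arguments lie above the median, where $\Psi=\beta S$. Thus $(x,y,B'+h\mathbf1)$ also has multiplier $\lambda$ and is balanced. Strict monotonicity forces $h=0$. The two original menus therefore have the same multiplier and the same odds.

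*Necessity.* Take $G$ from Lemma 2, and let $\lambda^*=z_0-a$ be the multiplier of $(a,a)$. Call a positive vector $B$ with one or two entries a *half menu* if $\sum_{b\in B}G(b)=1/2$. Put
$$\psi_B(\lambda)=\lambda/2+\sum_{b\in B}\Psi(\lambda+b).$$
Since $(B,B)$ is balanced, $\min\psi_B=0$. The function $\psi_{(a)}$ vanishes only at $\lambda^*$. Since $(a,B)$ is balanced, $\min(\psi_{(a)}+\psi_B)=0$, and hence $\psi_B(\lambda^*)=0$. It follows that any two half menus together form a balanced menu with multiplier $\lambda^*$.

Every $x\ge a$ belongs to a half menu $B$. Comparing probabilities in $(a,B)$ by Lemma 2, we obtain
$$S(\lambda^*+x)=\beta g(x),\qquad\forall x\ge a,$$
where $\beta=1/(2g(a))$. Integration gives $\Psi(\lambda^*+x)=\beta G(x)$, and $\psi_{(a)}(\lambda^*)=0$ then gives $\lambda^*=-\beta$.

Now take any balanced menu whose entries are all at least $a$. It satisfies
$$\lambda^*+\sum_j\Psi(\lambda^*+t_j)=-\beta+\beta\sum_jG(t_j)=0,$$
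so $\lambda^*$ is its multiplier. Define $u(q)=S(\lambda^*+G^{-1}(q))$ for $0<q\le1/2$. We have shown that $\sum_{j=1}^4u(q_j)=1$ whenever $\sum_{j=1}^4q_j=1$.

Taking $q_3=q_4$ shows that, for $q_1,q_2\in(0,1/2)$, the sum $u(q_1)+u(q_2)$ depends only on $q_1+q_2$. The continuous function $u$ thus satisfies Jensen's equation and is affine. Since $u(0+)=0$ and $u(1/2)=1/2$, we have $u(q)=q$. Therefore $\Psi=\beta S$ on $[z_0,\infty)$. Together with $\Psi'=-S$ and $S(z_0)=1/2$, this gives the stated form. ∎
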